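# A Short Proof of the Instrumental Set Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Brito and Pearl showed that an instrumental set identifies several direct effects in a linear causal model at once, even when each instrument has its own conditioning set. We give a short proof of their theorem in its full generality. The main step, invertibility of a matrix of partial covariances, is an induction that switches on one path at a time. No sums over paths and no expansion into monomials are needed.

## 1 Introduction

This paper revisits the instrumental set criterion of Brito and Pearl [1]. Given a causal diagram, the criterion guarantees that the direct effects of $X_1,\ldots,X_n$ on $Y$ are identified almost everywhere, as the solution of $n$ linear equations. The difficulty is to show that these equations are independent.

The original proof takes eight lemmas. It develops a recursive formula for partial correlations, expands a determinant by Wright's rule, and follows one monomial through all permutations to show that it does not cancel.

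Later work brought systematic tools to such determinants. Sullivant, Talaska and Draisma [10] characterized the vanishing minors of the covariance matrix. Foygel, Draisma and Drton [4], followed by Weihs et al. [12], proved invertibility by isolating the monomial of a shortest system of half-treks. These results do not directly cover instruments with different conditioning sets, whose matrix is not a submatrix of a single partial covariance matrix. The criterion itself was studied algorithmically in [11] and extended to auxiliary variables in [2, 3].

Here we avoid expanding the determinant. We move each instrument to the top of its path, set every edge parameter to zero, and restore the paths in order. When path $k$ is restored, the $k$-th instrument is uncorrelated with everything off that path. Its conditioning set drops out, and the $k$-th leading minor is a non-zero multiple of the previous one.

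Several ingredients are borrowed. Moving an instrument along its path occurs in [1, Lemma 2], and replacing paths by half-treks occurs in [4, Lemma 1]. Treating $Y-\sum_l\lambda_lX_l$ as a variable of a reduced diagram is familiar from [2, 3, 6]. Setting the edges off a path to zero is a standard device in completeness proofs for d-separation [5]. Our contribution is the induction of Lemma 3, which we have not found in earlier work. The only results we quote are two standard facts, both also used in [1].

## 2 Linear Models and Identification

A recursive linear model on a vector $\mathbf V$ of observed variables has the form

$$\mathbf V=C\mathbf V+\mathbf e,$$

where $C$ is strictly lower triangular and $\mathbf e$ is normal with mean zero and positive definite covariance $\Psi$. We write $e_V$ for the error of variable $V$. The causal diagram $G$ has an arrow for each free entry of $C$, and a bidirected arc for each free covariance between two errors.

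A *parametrization* $\theta$ lists the edge parameters and the error variances. It ranges over the open set $\Theta$ on which $\Psi$ is positive definite. We allow edge parameters to be zero, which concerns only a null set. The covariance matrix of $\mathbf V$,

$$\Sigma(\theta)=(I-C)^{-1}\Psi(I-C)^{-T},$$

is positive definite. Its entries $\sigma_{AB}$ are polynomials in $\theta$, because $C$ is nilpotent.

Parameters $\lambda_1,\ldots,\lambda_n$ are *identified almost everywhere* if, for all $\theta$ outside a Lebesgue null set, every $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$ gives them the same values as $\theta$.

## 3 Graph Background

A *path* may use arrows, in either direction, and arcs, and it repeats no node. Its portion between nodes $A$ and $B$ is written $p[A\sim B]$. A path *points to* an endpoint if it has an arrowhead there. An interior node is a *collider* if both adjacent edges of the path have arrowheads at it. All other nodes of the path are non-colliders. The *descendants* of a node are the node itself and all nodes reached from it by following arrows.

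**Definition 1** *A set $\mathbf W$ blocks a path if it contains a non-collider of the path, or if some collider of the path has no descendant in $\mathbf W$. It d-separates nodes $A,B\notin\mathbf W$ if it blocks all paths between them.*

As in [1], a path is called *unblocked* if the empty set does not block it, that is, if it has no collider.

## 4 Instrumental Variable Methods

The partial covariance of $A$ and $B$ given $\mathbf W$ is

$$\sigma_{AB.\mathbf W}=\sigma_{AB}-\Sigma_{A\mathbf W}\Sigma_{\mathbf W\mathbf W}^{-1}\Sigma_{\mathbf WB}.\tag{1}$$

It is linear in $B$, and it equals $\sigma_{AB}$ when $A$ is uncorrelated with every member of $\mathbf W$.

A conditional instrument $Z$ for the effect $\lambda$ of $X$ on $Y$ yields the equation $\sigma_{ZY.\mathbf W}=\lambda\,\sigma_{ZX.\mathbf W}$. This determines $\lambda$ whenever $\sigma_{ZX.\mathbf W}\ne0$. With several causes, the single equation becomes a system and $\sigma_{ZX.\mathbf W}$ becomes a matrix.

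## 5 Instrumental Sets

Let $\mathbf X=\{X_1,\ldots,X_n\}$ be a set of parents of $Y$, and let $\lambda_i$ be the parameter of $X_i\to Y$. Let $\overline G$ be $G$ without these $n$ arrows.

**Definition 2** (Brito and Pearl [1]) *The variables $Z_1,\ldots,Z_n$ form an instrumental set relative to $\mathbf X$ and $Y$ if there are sets $\mathbf W_i$ and paths $p_i$, for $i=1,\ldots,n$, with the following properties.*

*(i) Neither $Z_i$ nor any member of $\mathbf W_i$ is a descendant of $Y$, and $p_i$ is an unblocked path from $Z_i$ to $Y$ whose last edge is $X_i\to Y$.*

*(ii) The set $\mathbf W_i$ d-separates $Z_i$ from $Y$ in $\overline G$, and it does not block $p_i$.*

*(iii) If $i<k$, then $Z_k$ is not on $p_i$, and for every node $V\neq Y$ common to $p_i$ and $p_k$, both $p_i[V\sim Y]$ and $p_k[Z_k\sim V]$ point to $V$.*

**Theorem 1** (Brito and Pearl [1]) *If there is an instrumental set relative to $\mathbf X$ and $Y$, then $\lambda_1,\ldots,\lambda_n$ are identified almost everywhere. They are obtained by solving a linear system computed from $\Sigma$.*

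The paths may meet, and $\mathbf W_i$ may contain nodes of the other paths. For example, consider the diagram formed by

$$p_1:\ Z_1\leftrightarrow X_1\to Y,\qquad p_2:\ Z_2\leftrightarrow X_2\to Y,\qquad p_3:\ Z_3\to Z_1\to Z_2\to X_3\to Y$$

and the three arcs $X_i\leftrightarrow Y$. It satisfies Definition 2 with $\mathbf W_1=\{Z_2\}$ and $\mathbf W_2=\mathbf W_3=\emptyset$.

## 6 Preliminary Results

### 6.1 Two Standard Facts

**Fact 1** ([7, 9]) *If $\mathbf W$ d-separates $A$ from $B$ in the diagram of a recursive linear model, then $\sigma_{AB.\mathbf W}=0$ under every parametrization.*

**Fact 2** ([8]) *The zero set of a non-zero real polynomial has Lebesgue measure zero.*

### 6.2 Path Lemma

Since $p_i$ has no collider, it takes one of the forms

$$Z_i\leftarrow\cdots\leftarrow T_i\to\cdots\to X_i\to Y,$$

$$Z_i\leftarrow\cdots\leftarrow T_i\leftrightarrow S_i\to\cdots\to X_i\to Y.$$

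In the first case put $S_i=T_i$. We allow $Z_i=T_i$ and $S_i=X_i$. By (ii), no node of $p_i$ is in $\mathbf W_i$.

Let $h_i=p_i[T_i\sim X_i]$, a *half-trek* in the terminology of [4]. Let $R_i$ be the set of nodes on its directed part $S_i\to\cdots\to X_i$.

**Lemma 1**

*(a) $T_i$ is not a descendant of $Y$, and $\mathbf W_i$ d-separates $T_i$ from $Y$ in $\overline G$.*

*(b) If $i<k$, then no node of $R_i$ is on $h_k$, and $T_k$ is not on $h_i$.*

**Proof:** (a) The first claim holds because $Z_i$ is a descendant of $T_i$ but not of $Y$. Suppose that $\mathbf W_i$ fails to block a path $q$ from $T_i$ to $Y$ in $\overline G$. Follow $p_i$ from $Z_i$ toward $T_i$ until it first meets $q$, and then follow $q$ to $Y$. This is a path in $\overline G$. Its nodes up to and including the meeting point are non-colliders outside $\mathbf W_i$. The later nodes have the same status as in $q$. So $\mathbf W_i$ does not block it, contrary to (ii).

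(b) For $V\in R_i$, the path $p_i[V\sim Y]$ begins with an arrow out of $V$. By (iii), $V$ is not on $p_k$. Next, either $T_k=Z_k$ or $p_k[Z_k\sim T_k]$ ends with an arrow out of $T_k$. In both cases, (iii) shows that $T_k$ is not on $p_i$. $\square$

## 7 Proof of Theorem 1

### 7.1 Notation

We use $T_i$ as the $i$-th instrument. Define the $n\times n$ matrix $Q=(q_{il})$ and the vector $r=(r_i)$ by

$$q_{il}=\sigma_{T_iX_l.\mathbf W_i},\qquad r_i=\sigma_{T_iY.\mathbf W_i}.$$

Both are computed from $\Sigma$, and both are continuous on $\Theta$. Write $Q_k$ for the upper left $k\times k$ block of $Q$, with $\det Q_0=1$. Write $\lambda=(\lambda_1,\ldots,\lambda_n)^T$.

### 7.2 The Linear Equations

**Lemma 2** *Every parametrization satisfies $Q\lambda=r$.*

**Proof:** Keep the same errors and delete the terms $\lambda_lX_l$ from the equation for $Y$. This gives a model with diagram $\overline G$. The non-descendants of $Y$ are unchanged, and they include $T_i$, the members of $\mathbf W_i$, and all parents of $Y$. Hence $Y$ is replaced by $U=Y-\sum_l\lambda_lX_l$. Lemma 1(a) and Fact 1 give

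$$0=\sigma_{T_iU.\mathbf W_i}=r_i-\sum_l q_{il}\lambda_l.\qquad\square$$

### 7.3 Independence of the Equations

**Lemma 3** *There is a parametrization with $\det Q\ne0$.*

**Proof:** For $k=0,\ldots,n$ we construct $\theta_k\in\Theta$ with unit error variances, with parameter zero on every edge outside $h_1,\ldots,h_k$, and with $\det Q_k\ne0$. For $\theta_0$, set all edge parameters to zero.

Suppose $\theta_{k-1}$ is given. For $i<k$, each edge of $h_i$ has an endpoint in $R_i$, so by Lemma 1(b) it is not an edge of $h_k$. Thus the edges of $h_k$ all have parameter zero in $\theta_{k-1}$. Obtain $\theta_k$ by raising these parameters to $\varepsilon>0$. By continuity, we can take $\varepsilon$ so small that $\theta_k\in\Theta$ and $\det Q_{k-1}$ remains non-zero.

We now compute the last row of $Q_k$ at $\theta_k$, ignoring all edges with parameter zero. Lemma 1(b) has two consequences.

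1. The node $T_k$ touches no edge except the first edge of $h_k$, if there is one. Hence $T_k=e_{T_k}$, and this error is uncorrelated with all errors other than $e_{T_k}$ and $e_{S_k}$.
2. The arrows of $h_i$, for $i<k$, have both ends in $R_i$, so they do not touch $h_k$. Hence no arrow joins a node on $h_k$ to a node off $h_k$, and each variable off $h_k$ is a linear combination of errors of variables off $h_k$.

It follows that $T_k$ is uncorrelated with every variable off $h_k$. These variables include the members of $\mathbf W_k$, so (1) gives $q_{kl}=\sigma_{T_kX_l}$. They also include $X_l\in R_l$ for $l<k$, so

$$q_{k1}=\cdots=q_{k,k-1}=0.$$

If $h_k$ has $d$ arrows, then $X_k$ equals $\varepsilon^de_{S_k}$ plus a combination of the errors of the other nodes of $R_k$. Hence $q_{kk}=\varepsilon^d\,\mathrm{Cov}(e_{T_k},e_{S_k})$, which is $\varepsilon^d$ or $\varepsilon^{d+1}$. Therefore

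$$\det Q_k=q_{kk}\det Q_{k-1}\ne0.$$

The parametrization $\theta_n$ proves the lemma. $\square$

To illustrate, take the example of Section 5 and give the edges of $h_1,h_2,h_3$ the values $a,b,t$, respectively. With $v=1+t^2+t^4$,

$$Q=\begin{pmatrix}a/v&-bt(1+t^2)/v&0\\ at&b&tv\\ 0&0&t^3\end{pmatrix}.$$

Restoring $h_3$ fills in the upper left block, so $Q$ is not triangular. The induction needs only that this block stays invertible and that the new row is zero below it.

### 7.4 Identification of $\lambda_1,\ldots,\lambda_n$

By (1) and Cramer's rule, multiplying row $i$ of $Q$ by the positive number $\det\Sigma_{\mathbf W_i\mathbf W_i}$ makes its entries polynomials in $\theta$. (For empty $\mathbf W_i$ this factor is 1.) Thus

$$P(\theta)=\det Q\cdot\prod_{i=1}^n\det\Sigma_{\mathbf W_i\mathbf W_i}$$

is a polynomial, and it is non-zero by Lemma 3. By Fact 2, $Q$ is invertible for almost every $\theta$.

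Fix such a $\theta$. Any $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$ has the same $Q$ and $r$. By Lemma 2, both parametrizations satisfy

$$\lambda=Q^{-1}r.$$

This proves Theorem 1. $\square$

## 8 Conclusion

The instrumental set theorem follows from one application of d-separation and an induction on the leading minors of $Q$. The ordering in condition (iii) ensures that each new instrument is uncorrelated with everything off its own half-trek at the moment that half-trek is restored. For this reason, allowing a different conditioning set for each instrument adds no work to the proof.
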